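# Sharp convergence orders for the augmented Lagrangian Uzawa algorithm with Taylor–Hood elements on uniformly refined planar meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the abstract theory of saddle point problems, the augmented Lagrangian Uzawa algorithm with parameter $\rho$ has convergence factor $O(1/\rho)$. We determine how much of this acceleration remains for the Taylor–Hood pair $P_k$–$P_{k-1}$ when the augmentation is the usual grad-div term. We consider the no-slip Stokes problem on uniform refinements of any fixed triangulation of a Lipschitz polygon, with $\rho$ large and $\rho\le h^{-2}$. If no corner of the polygon is a singular vertex, the optimally relaxed factor has exact order $\rho^{-1/2}$ for $k=3$ and $\rho^{-1}$ for $k\ge4$. For $k=2$ it has exact order $\rho^{-1}\log\rho$, unless every boundary vertex of the coarse mesh satisfies an explicit closure condition, in which case the order is $\rho^{-1}$. A singular corner keeps the factor bounded away from zero for every $k\ge2$.

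**Key words.** Uzawa algorithms, augmented Lagrangian method, grad-div stabilization, Taylor–Hood elements, lower bounds

**AMS subject classifications.** 65F10, 65N22, 65N30, 76D07

## 1. Introduction

In this paper we study the augmented Lagrangian Uzawa method (ALUM) of Fortin and Glowinski [7]. For a saddle point problem with inf-sup constant $m$ and continuity constant $M$, Bacuta [2, Theorem 3.3] showed that its optimal convergence factor is

$$\frac{1-m^2/M^2}{2m^2\rho+1+m^2/M^2}=O(1/\rho).\tag{1.1}$$

In [2, section 7] this is applied to the Stokes system with the augmentation $\rho(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v)$, and then carried over to stable finite element pairs. The discrete statement holds if the augmentation is read as $\rho(Q_h\operatorname{div}\mathbf u,Q_h\operatorname{div}\mathbf v)$, where $Q_h$ is the $L^2$ projection onto the pressure space. For continuous pressures this term contains an inverse mass matrix, and the sparse unprojected term is often used instead [12, 14, 15]. We ask how far (1.1) extends to that algorithm.

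Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon with a conforming triangulation $\mathcal T_0$. The mesh $\mathcal T_h$, $h=1/N$, is obtained by cutting each coarse triangle into $N^2$ congruent triangles by lines parallel to its sides. For $k\ge2$ we use three spaces:

- $\mathbf V_h\subset H_0^1(\Omega)^2$ consists of the continuous piecewise polynomial fields of degree at most $k$.
- $W_h$ consists of all piecewise polynomials of degree at most $k-1$.
- $P_h$ consists of the continuous functions in $W_h$ with mean zero.

We write $\|\cdot\|$ for the $L^2$ norm, $|\mathbf v|=\|\nabla\mathbf v\|$, and

$$a_\rho(\mathbf u,\mathbf v)=(\nabla\mathbf u,\nabla\mathbf v)+\rho(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v).$$

The symmetric Schur complement $S_\rho:P_h\to P_h$ and the optimal convergence factor are given by

$$(S_\rho q,q)=\sup_{\mathbf v\in\mathbf V_h}\frac{(\operatorname{div}\mathbf v,q)^2}{a_\rho(\mathbf v,\mathbf v)},\qquad \gamma=\min_{\alpha>0}\|I-\alpha S_\rho\|.$$

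All constants, including $\rho_0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\mathcal T_0$ and $k$.

Two properties of the coarse mesh enter the answer. A vertex is *singular* if its edges lie on two lines. A *singular corner* is a singular boundary vertex at which the angle of $\Omega$ is not $\pi$. A corner contained in only one triangle is an example.

For the second property, let $z$ be a boundary vertex of $\mathcal T_0$, with hat function $\lambda_z$ and consecutive triangles $T_j=[z,y_{j-1},y_j]$, $1\le j\le\nu$. Starting from $\xi_0=y_0-z$, put

$$\xi_j=\xi_{j-1}+2\big(\xi_{j-1}\cdot\nabla\lambda_z|_{T_j}\big)(y_j-y_{j-1}).\tag{1.2}$$

We call $z$ *balanced* if $\xi_\nu=y_\nu-z$. A boundary vertex in exactly two triangles is never balanced.

Our main result, Theorem 7.1, gives the order of $\gamma$ for $\rho_0\le\rho\le h^{-2}$.

| Degree | Coarse mesh | Order of $\gamma$ |
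|---|---|---|
| $k\ge2$ | some singular corner | $1$ |
| $k=2$ | no singular corner, some boundary vertex not balanced | $\rho^{-1}\log\rho$ |
| $k=2$ | no singular corner, all boundary vertices balanced | $\rho^{-1}$ |
| $k=3$ | no singular corner | $\rho^{-1/2}$ |
| $k\ge4$ | no singular corner | $\rho^{-1}$ |

Thus, for cubic velocities, a mesh-independent bound $O(1/\rho)$ fails for every polygon and every coarse mesh. Without singular corners, the cubic element is asymptotically slower than both the quadratic and the quartic one.

For the unprojected algorithm, Nochetto and Pyo [14] bounded the convergence factor at $\alpha=1+\rho$ in terms of the inf-sup constant. Their bound does not decay with $\rho$. The effect of grad-div terms on solvers was also studied by Olshanskii and Reusken [15] and by Heister and Rapin [12]. The decay estimates in [2, 3, 6, 7] require that the augmentation be built from the discrete constraint, or that $\operatorname{div}\mathbf V_h=P_h$. Neilan and Zytoon [13] analyze the limit of the discrete solution as $\rho\to\infty$. We know of no earlier determination of the order of $\gamma$ for Taylor–Hood elements.

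The first and last rows of the table follow quickly from the Scott–Vogelius theory [11, 17], and our main contribution concerns $k=2,3$. For these degrees the divergence is known to degenerate on three-direction meshes; see de Boor and Höllig [4], Babuška and Suri [1], Qin [16], and Guzmán and Scott [10]. The alternating sums in section 4 are in the spirit of [4], and our cubic test fields are those of [10]. The degeneracy alone does not determine $\gamma$, because the nearly spurious pressures are almost orthogonal to $P_h$ away from the boundary. We describe all these pressures and measure their interaction with $P_h$. It is governed by a trace along the boundary for $k=3$ and by point values for $k=2$.

Section 2 reduces the problem to an approximation property of $\operatorname{div}\mathbf V_h$. Sections 3 and 4 contain the analysis at a coarse vertex and on a coarse triangle. The lower and upper bounds are proved in sections 5 and 6 and combined in section 7.

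## 2. The augmented Lagrangian Uzawa algorithm

For $q,r\in W_h$ define

$$F_\rho(q)=\min_{\mathbf v\in\mathbf V_h}\big\{\|q-\operatorname{div}\mathbf v\|^2+\rho^{-1}|\mathbf v|^2\big\},\qquad \|r\|_*=\sup_{\mathbf v\in\mathbf V_h}\frac{(r,\operatorname{div}\mathbf v)}{|\mathbf v|}.$$

The following duality takes the place of the operator identity in [2, Theorem 3.2].

**Lemma 2.1.** *For $q\in P_h$,*

$$((I-\rho S_\rho)q,q)=F_\rho(q)=\max_{0\ne r\in W_h}\frac{(q,r)^2}{\|r\|^2+\rho\|r\|_*^2}.\tag{2.1}$$

*Proof.* The expression minimized in $F_\rho$ equals $\|q\|^2-2(q,\operatorname{div}\mathbf v)+\rho^{-1}a_\rho(\mathbf v,\mathbf v)$, which gives the first equality. Let $\mathbf v$ be the minimizer. For every $r$,

$$(q,r)=(q-\operatorname{div}\mathbf v,r)+(\operatorname{div}\mathbf v,r)\le F_\rho(q)^{1/2}\big(\|r\|^2+\rho\|r\|_*^2\big)^{1/2}.$$

For $r=q-\operatorname{div}\mathbf v$, the Euler equation is $(\nabla\mathbf v,\nabla\mathbf w)=\rho(r,\operatorname{div}\mathbf w)$ for all $\mathbf w\in\mathbf V_h$. Hence $|\mathbf v|=\rho\|r\|_*$ and $(q,r)=\|r\|^2+\rho\|r\|_*^2=F_\rho(q)$. ∎

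For the Stokes system with force $\mathbf f$ and prescribed divergence $g$, the algorithm is the following.

**Algorithm 2.2 (ALUM with grad-div augmentation).** *Given $p_0\in P_h$, compute $(\mathbf u_n,p_n)\in\mathbf V_h\times P_h$, $n\ge1$, from*

$$\begin{aligned}a_\rho(\mathbf u_n,\mathbf v)&=\langle\mathbf f,\mathbf v\rangle+(\rho g-p_{n-1},\operatorname{div}\mathbf v),\qquad\mathbf v\in\mathbf V_h,\\ p_n&=p_{n-1}+\alpha Q_h(\operatorname{div}\mathbf u_n-g).\end{aligned}$$

Its fixed point is the grad-div stabilized Taylor–Hood solution, and each step multiplies the pressure error by $I-\alpha S_\rho$. Let $\varepsilon_-$ and $\varepsilon_+$ be the minimum and maximum of $F_\rho$ on the unit sphere of $P_h$. Both lie in $[0,1]$.

**Theorem 2.3.** *There is $\rho_0$ such that, for $\rho_0\le\rho\le h^{-2}$,*

$$\frac{\varepsilon_+}{6}\le\gamma\le\|I-\rho S_\rho\|=\varepsilon_+,\qquad \varepsilon_+\ge\frac2{2+\rho}.$$

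*Proof.* The extreme eigenvalues of $\rho S_\rho$ are $1-\varepsilon_\pm$, so

$$\frac{\varepsilon_+-\varepsilon_-}{2}\le\frac{\varepsilon_+-\varepsilon_-}{2-\varepsilon_+-\varepsilon_-}=\gamma\le\|I-\rho S_\rho\|=\varepsilon_+.\tag{2.2}$$

We bound $\varepsilon_+$ with a linear pressure (compare the bound for the continuous inf-sup constant in [8]). Place the origin at the centroid of $\Omega$ and choose $i$ with $\|x\|^2\le2\|x_i\|^2$. Then $x_i\in P_h$ and

$$(x_i,\operatorname{div}\mathbf v)=-\int_\Omega v_i=\frac12\int_\Omega x\cdot\nabla v_i.$$

Thus $\|x_i\|_*^2\le\|x_i\|^2/2$, and (2.1) with $q=r=x_i$ gives $\varepsilon_+\ge2/(2+\rho)$.

Next fix $0\ne\psi\in C_0^\infty(\Omega)$. Use $q=Q_h\Delta\psi$ and the Lagrange interpolant of $\nabla\psi$ in the definition of $F_\rho$. Since $\|\nabla^2\psi\|=\|\Delta\psi\|$, for small $h$ we obtain

$$\varepsilon_-\le Ch^4+(1+Ch^2)/\rho.\tag{2.3}$$

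If $h^2\le1/\rho$ and $\rho$ is large, then $\varepsilon_-\le\frac23\varepsilon_+$, and (2.2) completes the proof. ∎

In sections 3–6 we assume $\rho_0\le\rho\le N^2$, increasing $\rho_0$ when necessary. We also dilate $\Omega$ by the factor $N$, which leaves $\varepsilon_\pm$ unchanged. Fine triangles then have finitely many shapes and diameter $\asymp1$, while coarse triangles have diameter $\asymp N$. We keep the notation $h=1/N$. From now on $\lambda_z$ denotes a hat function of the fine mesh.

## 3. Conditions at a coarse vertex

The fine star of a coarse vertex $z$ is a translate of its star in the original $\mathcal T_0$. We denote its triangles again by $T_j=[z,y_{j-1},y_j]$, with $y_\nu=y_0$ if $z$ is interior. A *vertex field* is a field

$$\mathbf v=\sum_j\mathbf c_j\beta_j,\qquad\beta_j=\lambda_z\lambda_{y_j},\quad\mathbf c_j\in\mathbb R^2,$$

where the sum is over the edges at $z$ and $\mathbf c_j=0$ for boundary edges. It belongs to $\mathbf V_h$, and

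$$\operatorname{div}\mathbf v|_{T_j}(z)=\mathbf c_{j-1}\cdot\nabla\lambda_{y_{j-1}}|_{T_j}+\mathbf c_j\cdot\nabla\lambda_{y_j}|_{T_j}.\tag{3.1}$$

The same formula holds for every $\mathbf v\in\mathbf V_h$ if $\mathbf c_j$ denotes its derivative at $z$ along $y_j-z$. The next lemma is standard [11, 17].

**Lemma 3.1.** *If $z$ is a singular corner, then $\nu$ is odd and $\sum_j(-1)^j\operatorname{div}\mathbf v|_{T_j}(z)=0$ for all $\mathbf v\in\mathbf V_h$. Otherwise some vertex field satisfies $\operatorname{div}\mathbf v|_{T_j}(z)=1$ for all $j$.*

*Proof.* The gradients of $\lambda_{y_j}$ on $T_j$ and $T_{j+1}$ both have scalar product one with $y_j-z$. They are equal if $y_{j-1},z,y_{j+1}$ are collinear, and independent otherwise.

At a singular corner all these triples are collinear, so the alternating sum of (3.1) cancels. Any two consecutive angles add up to $\pi$. The total angle differs from $\pi$ and is less than $2\pi$, so $\nu\in\{1,3\}$.

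At an interior vertex take $\mathbf c_j=(y_j-z)/2$. At a flat boundary vertex with unit normal $n$, take $\mathbf c_j=(n\cdot(y_j-z))n$. At a nonsingular corner, each interior edge can contribute $(1,1)$ to two consecutive entries of (3.1), and at least one can contribute an arbitrary pair. These contributions span $\mathbb R^\nu$. ∎

**Lemma 3.2.** *A vertex field with $\nabla\operatorname{div}\mathbf v=\nabla\lambda_z$ on every $T_j$ exists if and only if $z$ is interior or balanced.*

*Proof.* Let $z=0$ and write $\mathbf v=\lambda_z\mathbf w$ with $\mathbf w=\sum_j\mathbf c_j\lambda_{y_j}$. On $T_j$, the linear function $\operatorname{div}\mathbf v-\lambda_z$ has vertex values

$$\operatorname{div}\mathbf w-1,\qquad\mathbf c_{j-1}\cdot\nabla\lambda_z,\qquad\mathbf c_j\cdot\nabla\lambda_z.$$

Put $\xi=x-3\mathbf w$ and $\xi_j=\xi(y_j)=y_j-3\mathbf c_j$. Since $y_{j-1}\cdot\nabla\lambda_z=y_j\cdot\nabla\lambda_z=-1$, the three values agree exactly when

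$$\operatorname{div}\xi=\xi_{j-1}\cdot\nabla\lambda_z=\xi_j\cdot\nabla\lambda_z.$$

The second equality means that $\xi_j=\xi_{j-1}+\tau(y_j-y_{j-1})$ for some $\tau$. Then $\operatorname{div}\xi=\tau-\xi_{j-1}\cdot\nabla\lambda_z$, so the two equalities together are equivalent to (1.2).

At an interior vertex we may take all $\xi_j=0$. At a boundary vertex, the conditions $\mathbf c_0=\mathbf c_\nu=0$ read $\xi_0=y_0$ and $\xi_\nu=y_\nu$. ∎

*Remark 3.3.* Let $z=0$. The first step of (1.2) gives $\xi_1=3y_0-2y_1$, and $\xi_\nu=y_\nu$ is equivalent to $\xi_{\nu-1}=3y_\nu-2y_{\nu-1}$. For $\nu=2$, balance would therefore force $y_0=y_2$, which is impossible. A flat vertex with three equilateral triangles is balanced.

## 4. Alternating pressures on a coarse triangle

Let $k\in\{2,3\}$ and fix a coarse triangle $K$. For a fine triangle $T\subset K$, set $\sigma_T=1$ if $T$ is a positively scaled translate of $K$, and $\sigma_T=-1$ otherwise. Triangles with a common edge have opposite signs. Triangles with an edge on $\partial K$ are positive.

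If $G$ is affine with linear part $J$, the substitution $\mathbf v\mapsto J^{-1}\mathbf v\circ G$, $q\mapsto q\circ G$ commutes with the divergence. On a single $K$ we may therefore use *equilateral coordinates*, in which all fine edges have length one. Norms change by bounded factors.

### 4.1. Summation identities

For a piecewise polynomial $q$ of degree at most $k-1$, put

$$\Lambda_Tq=\nabla q|_T\quad(k=2),\qquad\Lambda_Tq=\Delta q|_T\quad(k=3),$$

where the Laplacian is taken in equilateral coordinates. Let $\phi=(\phi_T)_{T\subset K}$ be a family of vectors if $k=2$, or of scalars if $k=3$. Define $r_\phi\in W_h$, supported in $K$, by

$$(r_\phi,q)=\sum_{T\subset K}\sigma_T\,\phi_T\cdot\Lambda_Tq,\qquad q\in W_h.$$

Then $(r_\phi,1)=0$ and $\|r_\phi\|\lesssim\|\phi\|$, where $\|\phi\|^2=\sum_T|\phi_T|^2$.

For an edge $e=T\cap T'$ inside $K$ with $\sigma_T=1$, write $[\phi]_e=\phi_T-\phi_{T'}$. For an edge $e\subset T\cap\partial K$, write $[\phi]_e=\phi_T$. We set

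$$|\phi|_1^2=\sum_{e\not\subset\partial K}|[\phi]_e|^2.$$

For $e=[z,y]$, let $t_e=y-z$ and $\partial_e=t_e\cdot\nabla$, and put

$$E_e=-\tfrac12(\nabla\lambda_z\otimes\nabla\lambda_y+\nabla\lambda_y\otimes\nabla\lambda_z).$$

This matrix is the same on the triangles of $K$ adjacent to $e$, and depends only on $K$ and the direction of $e$. In equilateral coordinates $E_e=t_e\otimes t_e-\frac13n_e\otimes n_e$, where $n_e$ is the unit normal pointing out of the positive triangle. Define

$$\begin{aligned}k=2:&\qquad X_e(\mathbf v)=E_e\,\partial_e^2\mathbf v,&Y_e(q)&=\tfrac23t_e\,\partial_eq,\\ k=3:&\qquad X_e(\mathbf v)=\tfrac89t_e\cdot\partial_e^3\mathbf v,&Y_e(q)&=\tfrac23\partial_e^2q.\end{aligned}$$

**Lemma 4.1.** *In equilateral coordinates, for $\mathbf v\in\mathbf V_h$ and for $q\in W_h$ continuous on $K$,*

$$(r_\phi,\operatorname{div}\mathbf v)=\sum_{e\subset K}[\phi]_e\cdot X_e(\mathbf v),\qquad(r_\phi,q)=\sum_{e\subset K}[\phi]_e\cdot Y_e(q).\tag{4.1}$$

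*For $k=2$, the first identity holds in any affine coordinates.*

*Proof.* The edges of a unit equilateral triangle satisfy

$$\sum_e(t_e\cdot\zeta)^2=\tfrac32|\zeta|^2,\qquad\sum_e(t_e\cdot\zeta)^4=\tfrac98|\zeta|^4,\qquad\zeta\in\mathbb R^2.$$

These identities and their gradients in $\zeta$ give $\Lambda_Tq=\sum_{e\subset T}Y_e(q)$ for both degrees, and $\Lambda_T\operatorname{div}\mathbf v=\sum_{e\subset T}X_e(\mathbf v)$ for $k=3$.

For $k=2$ the last formula holds on any triangle. Indeed, both sides vanish for linear fields, and both equal $-2E_e\mathbf c$ for $\mathbf v=\lambda_z\lambda_y\mathbf c$.

The quantities $X_e$ and $Y_e$ depend only on traces on $e$, and not on the orientation of $e$. Multiplying by $\sigma_T\phi_T$ and summing proves (4.1). ∎

By inverse estimates, $|X_e(\mathbf v)|\lesssim\|\nabla\mathbf v\|_T$ and $|Y_e(q)|\lesssim\|q\|_T$ for $e\subset T$.

### 4.2. Decomposition of an arbitrary pressure

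Let $\mathbf V(K)$ consist of the fields in $\mathbf V_h$ supported in $K$, and put

$$\eta(r)=\sup_{\mathbf v\in\mathbf V(K)}\frac{(r,\operatorname{div}\mathbf v)}{|\mathbf v|}.$$

Lemma 4.1 gives $\eta(r_\phi)\lesssim|\phi|_1$. For a corner $z$ of $K$, let $T_z$ be the fine triangle of $K$ containing it, and let $d_z\in W_h$ represent the functional $q\mapsto q|_{T_z}(z)$. A field in $\mathbf V(K)$ has zero gradient at $z$, so $\eta(d_z)=0$. The next lemma shows that these examples and the constants account for all pressures with small $\eta$.

**Lemma 4.2.** *Every $r\in W_h$ can be written on $K$ as*

$$r=\kappa+r_\phi+\sum_zs_zd_z+r',$$

*where $\kappa$ is constant, $z$ runs over the corners of $K$, and*

$$\|\phi\|+\sum_z|s_z|\lesssim\|r\|,\qquad|\phi|_1+\|r'\|_K\lesssim\eta(r)+h\|r\|.\tag{4.2}$$

*Proof.* We use equilateral coordinates and write $\eta=\eta(r)$. It suffices to obtain the decomposition with a piecewise constant function $r_0$ in place of $\kappa$. In that case $\eta(r_0)\lesssim\eta+|\phi|_1+\|r'\|_K$. Stability of the $P_2$–$P_0$ pair [9] gives $\min_\kappa\|r_0-\kappa\|_K\lesssim\eta(r_0)$, so $r_0-\kappa$ can be added to $r'$.

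For a fine vertex $z$, define $\eta_z$ like $\eta$, using only fields of $\mathbf V(K)$ supported in the star of $z$. Choose such fields with $|\mathbf v_z|=\eta_z$ and $(r,\operatorname{div}\mathbf v_z)=\eta_z^2$. Testing with their sum gives

$$\sum_z\eta_z^2\le3\eta^2.\tag{4.3}$$

Put $\eta_T=\sum_{z\in T}\eta_z$, and let $\bar q_T$ denote the mean of $q$ on $T$.

*The case $k=3$.* The quadratics on $T$ with zero mean and zero vertex values form a two-dimensional space. It is the space of divergences of cubic bubble fields. The projection $r''$ of $r$ onto this space therefore satisfies $\|r''\|_T\lesssim\eta_z$ for each vertex $z$ of $T$. We can write

$$(r,q)_T=\mu_T\bar q_T+\sum_{z\in T}s_{T,z}\,q|_T(z)+(r'',q)_T,$$

with coefficients bounded by $C\|r\|_T$.

Let $T=[z,y,y']$ and $T'$ share the edge $[z,y]$ inside $K$, and test with $\lambda_z^2\lambda_y\mathbf c$. Its divergence equals $\mathbf c\cdot\nabla\lambda_y$ at $z$ and vanishes at the other vertices. Its mean on $T$ is $-\frac16\mathbf c\cdot\nabla\lambda_{y'}|_T$, and its mean on $T'$ is the opposite. Since $\nabla\lambda_y|_{T'}=(\nabla\lambda_y+\nabla\lambda_{y'})|_T$, we obtain

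$$(s_{T,z}+s_{T',z})\nabla\lambda_y|_T+\Big(s_{T',z}-\frac{\mu_T-\mu_{T'}}6\Big)\nabla\lambda_{y'}|_T=O(\eta_z).$$

Consequently,

$$s_{T,z}=-\tfrac16(\mu_T-\mu_{T'})+O(\eta_z).\tag{4.4}$$

Any two edges of $T$ share a vertex. By (4.4), the differences $\mu_T-\mu_{T'}$ over the neighbors $T'\subset K$ of $T$ thus agree up to $O(\eta_T)$. Let $J_T$ be one of these differences. Then

$$J_T+J_{T'}=O(\eta_T+\eta_{T'}),\qquad s_{T,z}=-J_T/6+O(\eta_T).$$

The first relation holds for all neighbors, and the second holds unless $z$ is a corner of $K$.

For quadratics we have

$$\bar q_T-\tfrac13\sum_{z\in T}q(z)=-\tfrac1{16}\Delta q,$$

as one checks on linear functions and edge bubbles. Set $\phi_T=-\sigma_TJ_T/32$ and, at the corners, $s_z=s_{T_z,z}+J_{T_z}/6$. On each $T$, the function $r-r_\phi-\sum_z s_zd_z$ then represents $q\mapsto(\mu_T-J_T/2)\bar q_T$, up to an error of norm $O(\eta_T)$. Moreover, $[\phi]_e=O(\eta_T+\eta_{T'})$ for $e=T\cap T'$. By (4.3), this is the required decomposition.

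*The case $k=2$.* There is a unique representation

$$(r,q)_T=\mu_T\bar q_T+\sigma_T\phi_T\cdot\nabla q,$$

and its coefficients are bounded by $C\|r\|_T$.

Exactly three edges inside $K$ have both endpoints on $\partial K$, namely those cutting off the corner triangles. Subtracting $s_zd_z$ from $r$ lowers $\mu_{T_z}$ by $s_z$ and changes neither $\eta$ nor its local versions. With suitable $|s_z|\lesssim\|r\|$, we may thus assume that $[\mu]_e=0$ on these three edges. Since $r-r_\phi$ is piecewise constant, it remains to estimate $|\phi|_1$.

Let $e=[z,y]=T\cap T'$ with $\sigma_T=1$. Testing with $\lambda_z\lambda_y\mathbf c$ gives

$$\tfrac2{3\sqrt3}[\mu]_en_e-2E_e[\phi]_e=O(\eta_z).$$

In terms of the centroids $x_T$ and $x_{T'}$, this is

$$[\phi]_e=-\tfrac1{\sqrt3}[\mu]_en_e+O(\eta_z)=[\mu]_e(x_T-x_{T'})+O(\eta_z).\tag{4.5}$$

Now let $z$ be interior to $K$. Number its edges cyclically, and write $b_j=[\mu]_{e_j}$ and $n_j=n_{e_j}$. Then $n_{j+3}=n_j$, and the only linear relation among $n_1,n_2,n_3$ is $n_1+n_2+n_3=0$. We have

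$$\sum_{j=1}^6(-1)^jb_j=0,\qquad\sum_{j=1}^6(-1)^jb_jn_j=O(\eta_z),\qquad\sum_{j=1}^6b_jn_j=O(\eta_z).$$

The first sum telescopes. The second relation follows from the corresponding telescoping sum for $\phi$ and (4.5). The third follows by testing with $\lambda_z\mathbf c$.

By the second relation, the three numbers $(-1)^j(b_j-b_{j+3})$ agree up to $O(\eta_z)$. By the first their sum is zero, so each is $O(\eta_z)$. By the third, the numbers $b_j+b_{j+3}$ agree up to $O(\eta_z)$. Hence all six $b_j$ equal a single number $b_z$ up to $O(\eta_z)$. If $\mathbf a_z$ is the average of the six adjacent $\phi_T$, then (4.5) yields

$$\phi_T=\mathbf a_z+b_z(x_T-z)+O(\eta_z),\qquad T\ni z.\tag{4.6}$$

For adjacent interior vertices $z$ and $y$, compare (4.6) on their two common triangles. This gives

$$b_y-b_z=O(\eta_z+\eta_y),\qquad\mathbf a_y-\mathbf a_z=b_z(y-z)+O(\eta_z+\eta_y).$$

The interior vertices span a triangle $K^\circ$ of side $N-3$. Let $\Phi$ be the continuous piecewise linear field on $K^\circ$ with values $\mathbf a_z$. Then $\|\Phi\|_{K^\circ}\lesssim\|r\|$ and

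$$\nabla\Phi|_T=b_zI+O(\eta_T),\qquad z\in T\subset K^\circ.\tag{4.7}$$

In particular, the trace-free part $\operatorname{dev}\nabla\Phi$ has $L^2$ norm $O(\eta)$.

In the sense of distributions,

$$\partial_1\operatorname{div}\Phi=\partial_1(\partial_1\Phi_1-\partial_2\Phi_2)+2\partial_2(\partial_1\Phi_2),$$

and likewise with the indices exchanged. Thus $\nabla\operatorname{div}\Phi$ consists of derivatives of $\operatorname{dev}\nabla\Phi$. Rescale $K^\circ$ to unit size and apply Nečas' inequality $\|f\|\lesssim\|\nabla f\|_{H^{-1}}+\|f\|_{H^{-1}}$ [9] to $f=\operatorname{div}\Phi$. After scaling back,

$$\|\nabla\Phi\|_{K^\circ}\lesssim\|\operatorname{dev}\nabla\Phi\|_{K^\circ}+h\|\Phi\|_{K^\circ}\lesssim\eta+h\|r\|.$$

By (4.7), $\sum_zb_z^2\lesssim(\eta+h\|r\|)^2$. Every edge inside $K$ either has an interior endpoint or satisfies $[\mu]_e=0$. Hence (4.5) gives $|\phi|_1\lesssim\eta+h\|r\|$. ∎

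**Lemma 4.3.** *If $\|\phi\|^2+\rho|\phi|_1^2\le1$, then*

$$\sum_{e\subset\partial K}|[\phi]_e|^2\lesssim\rho^{-1/2},\qquad|\phi_{T_z}|^2\lesssim\rho^{-1}\log\rho\quad\text{at each corner }z\text{ of }K.$$

*Proof.* Let $\Psi$ be continuous and piecewise linear on $K$, with value at each vertex equal to the average of the adjacent $\phi_T$. Then

$$\|\Psi\|\lesssim1,\qquad\|\nabla\Psi\|^2+\sum_T\max_T|\Psi-\phi_T|^2\lesssim|\phi|_1^2\le\rho^{-1}.$$

The first assertion follows from $h\le\rho^{-1/2}$ and the trace inequality

$$\|\Psi\|_{\partial K}^2\lesssim\|\Psi\|\,\|\nabla\Psi\|+h\|\Psi\|^2.$$

For the second, apply the discrete Sobolev inequality [5, section 4.9] on the triangle of side $\ell=\lceil\sqrt\rho\,\rceil\le N$ at the corner $z$. It gives

$$|\phi_{T_z}|^2=|\Psi(z)|^2\lesssim(1+\log\ell)\big(\ell^{-2}\|\Psi\|^2+\|\nabla\Psi\|^2\big)\lesssim\rho^{-1}\log\rho.\qquad∎$$

## 5. Lower bounds

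We now exhibit pairs $(q,r)$ for (2.1). Subtracting the mean from a continuous $q\in W_h$ places it in $P_h$. This does not increase $\|q\|$ and does not change $(r_\phi,q)$.

**Theorem 5.1.** *Let $\rho_0\le\rho\le h^{-2}$.*

(i) *If $k\ge2$ and there is a singular corner, then $\varepsilon_+\gtrsim1$.*

(ii) *If $k=3$, then $F_\rho(q)\gtrsim\rho^{-1/2}\|q\|^2$ on a nonzero subspace of $P_h$ of dimension $\gtrsim1/(h\sqrt\rho)$.*

(iii) *If $k=2$ and some boundary vertex of $\mathcal T_0$ is not balanced, then $\varepsilon_+\gtrsim\rho^{-1}\log\rho$.*

*Proof.* (i) Let $r$ represent $q\mapsto\sum_j(-1)^jq|_{T_j}(z)$ at the singular corner $z$. Then $\|r\|\lesssim1$, and $\|r\|_*=0$ by Lemma 3.1. Take for $q$ the function $\lambda_z$ minus its mean. Since $\nu$ is odd, $|(r,q)|=1-O(h^2)$, and (2.1) gives the assertion.

(ii) Choose a coarse triangle $K$ with a side $\Gamma\subset\partial\Omega$, and use equilateral coordinates on it. Let $\ell=\lfloor\sqrt\rho/20\rfloor$. In the middle half of $\Gamma$ choose $\asymp N/\ell$ fine vertices $z_i$ at mutual distances at least $6\ell$. Put

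$$\phi^i_T=\max\Big\{0,\ 1-\frac{|x_T-z_i|}{2\ell}\Big\}.$$

Then $\|\phi^i\|\lesssim\ell$ and $|\phi^i|_1\lesssim1$. The supports are separated from one another and from the other two sides of $K$.

Let $q_i$ be the sum of the bubbles $\lambda_z\lambda_y$ of $\ell$ consecutive edges of $\Gamma$ starting at $z_i$. Each bubble is supported in one positive triangle. On that triangle its Laplacian is $-4/3$, and $\phi_T^i\ge1/2$.

For a unit coefficient vector $\theta$, set $q=\sum_i\theta_iq_i$ and $\phi=\sum_i\theta_i\phi^i$. Then

$$|(r_\phi,q)|\ge\tfrac23\ell,\qquad\|q\|^2\lesssim\ell,\qquad\|r_\phi\|^2\lesssim\ell^2.$$

For $\mathbf v\in\mathbf V_h$, the terms with $e\subset\partial K$ in the first sum of (4.1) vanish, because $\mathbf v=0$ on $\Gamma$ and $\phi=0$ along the other sides. Therefore $\|r_\phi\|_*\lesssim|\phi|_1\lesssim1$. After the mean is subtracted, $q$ is still nonzero, and (2.1) gives

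$$\frac{F_\rho(q)}{\|q\|^2}\gtrsim\frac{\ell^2}{\ell(\ell^2+\rho)}\asymp\rho^{-1/2}.$$

(iii) Let $z$ be a boundary vertex that is not balanced, and let $K_j\supset T_j$ be the coarse triangles at $z$. By Lemma 3.2, the tuple $(\nabla\lambda_z|_{T_j})_j$ lies outside the space of tuples $(\nabla\operatorname{div}\mathbf v|_{T_j})_j$ generated by vertex fields. Choose $(\mathbf a_j)_j$ orthogonal to this space, with

$$\sum_j\mathbf a_j\cdot\nabla\lambda_z|_{T_j}=1.$$

Let $E$ and $E'$ be the matrices $E_e$ of $K_j$ and $K_{j+1}$ along their common side. Orthogonality to the tuples generated by $\mathbf c\beta_j$ means that

$$E\mathbf a_j+E'\mathbf a_{j+1}=0.\tag{5.1}$$

Let $R$ bound the diameters of the fine triangles. Put $\ell=c\sqrt\rho$ and

$$\chi_T=\max\Big\{0,\ \log\frac{\ell}{\max\{|x_T-z|,R\}}\Big\}.$$

Here $c>0$ is fixed so small that $\chi_T=0$ along the side of each $K_j$ opposite to $z$. For neighboring triangles, $|\chi_T-\chi_{T'}|\lesssim(1+|x_T-z|)^{-1}$. Comparison with integrals in polar coordinates gives

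$$\sum_T\chi_T^2\lesssim\ell^2,\qquad\sum_{e=T\cap T'}|\chi_T-\chi_{T'}|^2\lesssim\log\ell,$$

where the sums are over $\bigcup_jK_j$.

On $K_j$ let $r=r_\phi$ with $\phi_T=\chi_T\mathbf a_j$, and let $r=0$ elsewhere. Add the first identities of (4.1) over the $K_j$. Edges on $\partial\Omega$ and on the sides opposite to $z$ contribute nothing. By (5.1), an edge between $T\subset K_j$ and $T'\subset K_{j+1}$ contributes

$$(\chi_TE\mathbf a_j+\chi_{T'}E'\mathbf a_{j+1})\cdot\partial_e^2\mathbf v=(\chi_T-\chi_{T'})\,E\mathbf a_j\cdot\partial_e^2\mathbf v.$$

Edges inside a $K_j$ also carry a factor $\chi_T-\chi_{T'}$. Hence $\|r\|_*^2\lesssim\log\ell$. Moreover, $\|r\|^2\lesssim\ell^2$ and $(r,\lambda_z)=\log(\ell/R)$. Taking for $q$ the function $\lambda_z$ minus its mean, we conclude that

$$\varepsilon_+\gtrsim\frac{\log^2(\ell/R)}{\ell^2+\rho\log\ell}\asymp\frac{\log\rho}{\rho}.\qquad∎$$

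## 6. Upper bounds

For $k\ge4$ we use the Scott–Vogelius theorem [17] in the form proved in [11]. Suppose that $q\in W_h$ has mean zero and that the alternating sum of its values around every singular vertex vanishes. Then $q=\operatorname{div}\mathbf v$ for some $\mathbf v\in\mathbf V_h$ with $|\mathbf v|\le C\|q\|$.

The constant is invariant under dilation. It depends on $\Omega$, $k$, the shape regularity, and a lower bound for $\max_j|\sin(\theta_j+\theta_{j+1})|$ over the nonsingular vertices, where $\theta_j$ are the consecutive angles at the vertex. Our meshes have finitely many shapes of stars, so $C$ is independent of $h$.

**Theorem 6.1.** *Let $\rho_0\le\rho\le h^{-2}$, and let $q\in P_h$ vanish at all singular corners. Then*

$$F_\rho(q)\lesssim\|q\|^2\cdot\begin{cases}\rho^{-1}\log\rho,&k=2,\\ \rho^{-1/2},&k=3,\\ \rho^{-1},&k\ge4.\end{cases}$$

*If $k=2$ and $q$ also vanishes at the boundary vertices of $\mathcal T_0$ that are not balanced, then $F_\rho(q)\lesssim\rho^{-1}\|q\|^2$.*

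*Proof.* A singular vertex that is not a corner of $\Omega$ belongs to two or four triangles, so the alternating sum of a continuous function vanishes there. For $k\ge4$, the quoted theorem therefore gives $F_\rho(q)\le\rho^{-1}|\mathbf v|^2\lesssim\rho^{-1}\|q\|^2$.

Let $k\in\{2,3\}$. By (2.1), we must estimate $(q,r)$ for $r\in W_h$ under the normalization

$$\|q\|=1,\qquad\|r\|^2+\rho\|r\|_*^2=1.$$

*Step 1: splitting $q$.* For each coarse vertex $z$ with $q(z)\ne0$, Lemma 3.1 provides a vertex field $\mathbf v_z$ whose divergence equals one at $z$ on all adjacent triangles. Note that $|q(z)|\lesssim1$.

The function $q-\sum_zq(z)\operatorname{div}\mathbf v_z$ has mean zero on $\Omega$. Using the normal quadratic bubbles of the interior coarse edges, choose $\mathbf v_0\in\mathbf V_h$ whose divergence has the same mean as this function on every coarse triangle. Since $\mathcal T_0$ is fixed, we can do so with $|\mathbf v_0|\lesssim1$. The function $\operatorname{div}\mathbf v_0$ is linear on coarse triangles, which have area $\asymp h^{-2}$. Hence $\|\operatorname{div}\mathbf v_0\|_\infty\lesssim h$.

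With $\mathbf v=\mathbf v_0+\sum_zq(z)\mathbf v_z$, we have $q=\operatorname{div}\mathbf v+q_1+q_2$, where

$$q_1=q-\sum_zq(z)\lambda_z-\operatorname{div}\mathbf v_0,\qquad q_2=\sum_zq(z)(\lambda_z-\operatorname{div}\mathbf v_z).$$

The norms $|\mathbf v|$, $\|q_1\|$ and $\|q_2\|$ are bounded. On each coarse triangle $K$:

- $q_1$ is continuous and is $O(h)$ at the corners;
- $q_2$ vanishes at the corners;
- $q_1+q_2$ has mean zero.

*Step 2: reduction to alternating pressures.* First, $|(r,\operatorname{div}\mathbf v)|\lesssim\|r\|_*\le\rho^{-1/2}$. Next decompose $r$ on $K$ by Lemma 4.2. Since $\eta(r)\lesssim\|r\|_*$ and $h\le\rho^{-1/2}$,

$$\|\phi\|+\sum_z|s_z|\lesssim1,\qquad|\phi|_1+\|r'\|_K\lesssim\rho^{-1/2}.$$

In $(r,q_1+q_2)_K$, the constant $\kappa$ contributes nothing, the corner terms contribute $O(h)$, and $r'$ contributes $O(\rho^{-1/2})$. Thus

$$(r,q_1+q_2)_K=(r_\phi,q_1)+(r_\phi,q_2)+O(\rho^{-1/2}).\tag{6.1}$$

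*Step 3: the two remaining terms.* The function $q_2$ is supported in the corner triangles, so Lemma 4.3 gives

$$|(r_\phi,q_2)|\lesssim(\rho^{-1}\log\rho)^{1/2}.\tag{6.2}$$

For $(r_\phi,q_1)$ we use (4.1). The edges inside $K$ contribute $O(|\phi|_1)=O(\rho^{-1/2})$. If $k=3$, the edges on $\partial K$ contribute $O(\rho^{-1/4})$ by Lemma 4.3.

If $k=2$, consider a side of $K$ with unit tangent $t$ and fine vertices $z_0,\dots,z_N$. Let $\phi_i$ be the value of $\phi$ on the triangle with edge $[z_{i-1},z_i]$. The contribution of this side is

$$\frac23\sum_{i=1}^N(t\cdot\phi_i)\big(q_1(z_i)-q_1(z_{i-1})\big).$$

Sum by parts. Consecutive triangles along the side have a common neighbor, so $\sum_i|\phi_{i+1}-\phi_i|^2\lesssim|\phi|_1^2$. The two end terms are $O(h)$. The contribution is therefore $O(\rho^{-1/2})$.

Summing (6.1) over the finitely many coarse triangles and squaring proves the first assertion.

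*Step 4: removal of the logarithm.* Let $k=2$, and suppose that every coarse vertex with $q(z)\ne0$ is interior or balanced. Let $\sum_j\mathbf c_j\beta_j$ and $\sum_j\tilde{\mathbf c}_j\beta_j$ be the vertex fields of Lemmas 3.1 and 3.2. Let $\beta_j'$ be the quadratic bubble of the second fine edge from $z$ along the $j$th coarse edge. We repeat the argument with

$$\mathbf v_z=\sum_j\big(\mathbf c_j\beta_j+(\tilde{\mathbf c}_j-\mathbf c_j)\beta_j'\big).$$

The added terms vanish near all coarse vertices, so only (6.2) needs to be reconsidered.

Let $K\ni z$, and let $r_{\mathbf a}$ be the alternating pressure on $K$ for a constant family $\phi_T=\mathbf a$. Since $E_e$ is constant along each side of $K$, (4.1) and Lemma 3.2 give

$$(r_{\mathbf a},\operatorname{div}\mathbf v_z)=\Big(r_{\mathbf a},\operatorname{div}\sum_j\tilde{\mathbf c}_j\beta_j\Big)=\mathbf a\cdot\nabla\lambda_z|_{T_z}=(r_{\mathbf a},\lambda_z).$$

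In $(r_\phi,\lambda_z-\operatorname{div}\mathbf v_z)$ we may therefore replace $\phi$ by $\phi-\phi_{T_z}$. Only triangles within a bounded distance of $z$ are involved, so this term is $O(|\phi|_1)$. Hence (6.2) improves to $O(\rho^{-1/2})$. ∎

## 7. The convergence factor for the Stokes system

**Theorem 7.1.** *Let $\mathcal T_h$ be a uniform refinement of a fixed triangulation $\mathcal T_0$ of a Lipschitz polygon, and let $k\ge2$. There is $\rho_0=\rho_0(\mathcal T_0,k)$ such that, for $\rho_0\le\rho\le h^{-2}$, the optimal convergence factor of Algorithm 2.2 satisfies the following.*

(i) *If there is a singular corner, then $\gamma\asymp1$.*

(ii) *If there is no singular corner, then*

$$\gamma\asymp\begin{cases}\rho^{-1}\log\rho,&k=2,\text{ some boundary vertex of }\mathcal T_0\text{ not balanced},\\ \rho^{-1},&k=2,\text{ all boundary vertices of }\mathcal T_0\text{ balanced},\\ \rho^{-1/2},&k=3,\\ \rho^{-1},&k\ge4.\end{cases}$$

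(iii) *The choice $\alpha=\rho$ gives a convergence factor of at most $6\gamma$.*

*Proof.* Theorem 2.3 gives (iii) and $\gamma\asymp\varepsilon_+\gtrsim\rho^{-1}$. The other lower bounds are those of Theorem 5.1. The upper bounds follow from $\varepsilon_+\le1$ and Theorem 6.1. ∎

*Remark 7.2.* By Theorem 6.1 and the min-max principle, for $k\ne3$ all eigenvalues of $I-\rho S_\rho$ are $O(1/\rho)$, with at most one exception for each boundary vertex of $\mathcal T_0$. For $k=3$, Theorem 5.1(ii) gives at least $c/(h\sqrt\rho)$ eigenvalues of size $\gtrsim\rho^{-1/2}$. Deflating a fixed number of eigenvectors therefore restores the factor $O(1/\rho)$ at $\alpha=\rho$, uniformly for $\rho_0\le\rho\le h^{-2}$, exactly when $k\ne3$.

*Remark 7.3.* Theorem 7.1 does not cover $\rho>h^{-2}$, where the factor can stop decreasing. Let $k=3$, and let $\mathcal T_0$ be a regular hexagon cut into six equilateral triangles. Choose alternating signs $\sigma_T$ on the whole dilated mesh, and let $r$ represent $q\mapsto\sum_T\sigma_T\Delta q|_T$. The proof of Lemma 4.1 gives $\|r\|_*=0$, and $\|r\|^2\asymp N^2$.

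The sum $q$ of the edge bubbles along one side satisfies $|(r,q)|\asymp\|q\|^2\asymp N$, so $\varepsilon_+\gtrsim h$ for every $\rho$. Since $\varepsilon_+$ is nonincreasing in $\rho$, Theorem 6.1 gives $\varepsilon_+\lesssim h$ for $\rho\ge h^{-2}$. By (2.2) and (2.3), $\gamma\asymp h$ for small $h$ and all $\rho\ge h^{-2}$.

## 8. Conclusion

For Taylor–Hood elements on uniformly refined planar meshes with no-slip conditions, we have determined the order of the optimal ALUM factor with grad-div augmentation, for every degree $k\ge2$ and $\rho_0\le\rho\le h^{-2}$. The order $1/\rho$ of the abstract theory persists precisely when there is no singular corner and either $k\ge4$, or $k=2$ and all coarse boundary vertices are balanced. In all other cases no relaxation parameter recovers it. Unstructured mesh families for $k=2,3$, three-dimensional problems, and a full classification for $\rho>h^{-2}$ are not treated here.
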